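# AMORTIZED PROJECTIONS FOR MONOTONE VARIATIONAL INEQUALITIES OVER A SET GIVEN BY A SEPARATION ORACLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We consider a variational inequality with a bounded, monotone, $L$-Lipschitz mapping in a Hilbert space of dimension $d\le\infty$. The admissible set lies in a ball of radius $R$, has nonempty interior, and is given by a separation oracle. We construct a deterministic algorithm that reaches gap $\varepsilon$ in $O(LR^2/\varepsilon)$ iterations with one value of the mapping per iteration. Beyond one query per iteration, the whole run makes $O(\Gamma)$ oracle queries. Here $\Gamma$ is at most $d$ times a logarithm and, in a natural range of parameters, is the deterministic cost of a single linear minimization over the set. In that range, if $LR^2/\varepsilon\le d$, both counts are optimal up to absolute constants. Upper bounds of the same form are proved for strongly monotone mappings, for accelerated convex minimization, and for linear minimization oracles. Only oracle calls are counted; auxiliary convex programs are assumed to be solved exactly.*

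**Keywords:** *variational inequality, monotone mapping, separation oracle, inscribed ellipsoid, oracle complexity.*

## PROBLEM STATEMENT

In a real Hilbert space $H$ of dimension $d\le\infty$, we study the problem

$$\text{find } x\in C:\ (Ax,y-x)\ge0\quad\forall y\in C.\tag{1}$$

We write $B(x,t)$ for a closed ball and impose the following conditions:

- $C$ is closed and convex, and $B(c,r)\subseteq C\subseteq B(0,R)$, where $r$ and $R$ are known but $c$ is not;
- $A:C\to H$ is monotone and $L$-Lipschitz, and $\|Ax\|\le G$ on $C$, where $L$ and $G$ are known;
- $C$ is accessible only through *queries*. For a point $p$, the oracle either confirms that $p\in C$ or returns $a\ne0$ such that $(a,x-p)\le0$ for all $x\in C$.

Given $0<\varepsilon\le\min\{LR^2,GR\}$, we seek $y\in C$ with $\operatorname{Gap}(y)=\sup_{x\in C}(Ax,y-x)\le\varepsilon$. Put

$$\Gamma_d(t)=d\ln\Big(1+\frac{t^2}{d}\Big),\qquad\Gamma_\infty(t)=t^2,$$

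$$K=\frac{LR^2}{\varepsilon},\qquad\rho=\frac{r\varepsilon}{4GR},\qquad\Gamma=\Gamma_d(R/\rho).\tag{2}$$

An iteration of the Korpelevich method [1] needs two values of $A$ and two projections onto $C$. Popov [2] saved a value by reusing the previous one. Censor, Gibali, and Reich [3] saved a projection by replacing $C$ with a supporting half-space. Malitsky and Semenov [4] obtained both savings in the algorithm

$$\begin{cases}H_n=\{z:(x_n-\lambda Ay_{n-1}-y_n,\,z-y_n)\le0\},\\ x_{n+1}=P_{H_n}(x_n-\lambda Ay_n),\\ y_{n+1}=P_C(x_{n+1}-\lambda Ay_n).\end{cases}$$

The forward-reflected-backward method [5] has the same cost per iteration. Extragradient-type methods reach gap $\varepsilon$ in $O(K)$ iterations [6].

One projection remains in each iteration, and for a complicated set it is itself a hard problem. Can half-spaces replace this projection too without slowing the method, and how many are needed? Three approaches are known.

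1. Each projection can be computed by a cutting-plane method [7, 8]. This keeps $O(K)$ values of $A$ but takes about $Kd$ queries, up to logarithms.
2. Cutting planes can be applied directly to (1) [9]. This takes about $d$ queries, but also about $d$ values of $A$.
3. Projections can be replaced by half-space or gauge steps [10–13]. For general sets, the resulting query bounds are of order $\varepsilon^{-2}$ at best. Sliding [14] lowers the number of values of a smooth term but retains $\varepsilon^{-2}$ calls to the nonsmooth oracle. Better bounds are known for smooth functional constraints [15].

To our knowledge, no method with $O(K)$ values and about $d$ queries was known in the range $K\ll d\ll(R/\rho)^2$.

We prove that the two costs do not have to be traded against each other. Problem (1) can be solved with $O(\min\{K,\Gamma\})$ values and $O(\Gamma)$ queries (Theorem 2). Under the parameter restrictions of Theorem 3, a deterministic algorithm needs $\Omega(\Gamma)$ queries even for a known constant mapping. In this sense, all the projections of a run together cost no more than one linear minimization over $C$. The main tool is Theorem 1. It replaces the projection by a procedure with memory that satisfies the projection inequality *in sum*, with every additional query improving the bound.

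Several ingredients come from earlier work. Inscribed ellipsoids as a potential for cutting planes are due to Tarasov, Khachiyan, and Erlikh [8]. A relative-entropy objective under ellipsoidal constraints appears in confidence-weighted learning [16]. Dong et al. [17] charge cuts and optimization steps to a common potential in decomposable nonsmooth minimization, which is the closest idea known to us. The outer iterations are those of [5] and [18], and the lower bounds adapt constructions from [7, 19].

## AUXILIARY STATEMENTS

In this section and in Algorithm 1, $R\ge\rho>0$ are arbitrary, $\Gamma=\Gamma_d(R/\rho)$, and $\sigma=R/\sqrt\Gamma$. Note that $\sigma\ge\rho$.

A *pair* $(y,S)$ consists of a point $y\in H$ and a positive definite self-adjoint operator $S$ such that $S-I$ has finite rank. Define

$$\|a\|_S=\sigma(Sa,a)^{1/2},\qquad\mathcal E_t(y,S)=y+t\sigma S^{1/2}B(0,1),$$

$$F_b(y,S)=\frac{\|y\|^2}{2\sigma^2}+(b,y)+\frac12\big(\operatorname{tr}(S-I)-\ln\det S\big).$$

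Let $P=\{x:(a_i,x)\le\beta_i,\ i=1,\dots,k\}$. We call a pair *feasible for $P$* if $\mathcal E_1(y,S)\subseteq P$, that is, if $(a_i,y)+\|a_i\|_S\le\beta_i$ for all $i$. Let $\Psi(P,b)$ be the infimum of $F_b$ over feasible pairs, with $\inf\varnothing=+\infty$.

This is a finite-dimensional problem. Indeed, let $E=\operatorname{span}\{b,a_1,\dots,a_k\}$. Replace $y$ by its projection onto $E$, and replace $S$ by its compression to $E$ extended by the identity on $E^\perp$. This preserves the constraints and, by Fischer's determinant inequality, does not increase $F_b$. The problem is convex in the variables $(y,S^{1/2})$, and its sublevel sets on $E$ are compact. Hence a minimizer exists whenever $P$ has nonempty interior.

**LEMMA 1.** Let $(y,S)$ be a minimizer for $\Psi(P,b)$, let $(y',S')$ be feasible for $P$, and put $\Delta=F_b(y',S')-F_b(y,S)$. If $\Delta\le1/160$, then for all $a\in H$,

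$$|(a,y'-y)|\le\tfrac14\|a\|_S,\qquad\|a\|_{S'}\ge\tfrac56\|a\|_S.\tag{3}$$

Without any restriction on $\Delta$,

$$|(a,y'-y)|\le\big(\tfrac14+40\Delta\big)\|a\|_S.\tag{4}$$

**Proof.** After rescaling, $\sigma=1$. We work in a finite-dimensional subspace containing $y,y',a,b$, all the $a_i$, and the ranges of $S-I$ and $S'-I$. Write $S=VV^*$ and $S'=V\Theta^2V^*$, where $\Theta$ is diagonal with entries $\theta_j>0$. Put $\delta=(y'-y)/2$, $y''=y+\delta$, and

$$S_1=V\Big(\frac{I+\Theta}2\Big)^2V^*,\qquad S_2=V\Theta V^*+\tfrac12\delta\delta^*.$$

We claim that $(y'',S_1)$ and $(y'',S_2)$ are feasible. Fix $i$ and set $\xi=V^*a_i$, $u=\|\xi\|$, $v=\|\Theta\xi\|$, and $t=(a_i,\delta)$. Feasibility of the two given pairs implies

$$\beta_i-(a_i,y'')\ge\max\{u-t,v+t\}=\frac{u+v}2+\Big|t-\frac{u-v}2\Big|.$$

The right side is at least $(u+v)/2\ge\|a_i\|_{S_1}$. Its square is at least

$$\Big(\frac{u+v}2\Big)^2+\frac{t^2}2-\Big(\frac{u-v}2\Big)^2=uv+\frac{t^2}2\ge\|a_i\|_{S_2}^2.$$

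This proves the claim.

Both $S_1$ and $V\Theta V^*$ are dominated by $(S+S')/2$. Moreover, $\|y''\|^2=\frac12(\|y\|^2+\|y'\|^2)-\|\delta\|^2$, and the last term absorbs the trace of $\frac12\delta\delta^*$. Computing the determinants, we obtain

$$F_b(y'',S_1)\le F_b(y,S)+\frac\Delta2-\frac12\sum_j\ln\frac{(1+\theta_j)^2}{4\theta_j},$$

$$F_b(y'',S_2)\le F_b(y,S)+\frac\Delta2-\frac12\ln\Big(1+\frac12\|\Theta^{-1/2}V^{-1}\delta\|^2\Big).$$

The left sides are at least $F_b(y,S)$, and each term of the sum is nonnegative. Therefore

$$\frac{(1-\theta_j)^2}{4\theta_j}\le e^\Delta-1,\qquad\|\Theta^{-1/2}V^{-1}(y'-y)\|^2\le8(e^\Delta-1).$$

If $\Delta\le1/160$, then $e^\Delta-1\le1/159$. The first inequality gives $\theta_j\in[5/6,6/5]$. The second then gives $\|V^{-1}(y'-y)\|^2\le\frac65\cdot\frac8{159}<\frac1{16}$, and (3) follows.

If $\Delta>1/160$, move from $(y,S^{1/2})$ toward $(y',S'^{1/2})$ by the fraction $1/(160\Delta)$. By convexity, (3) applies to the resulting pair. This gives $|(a,y'-y)|\le40\Delta\|a\|_S$ and proves (4). ∎

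**LEMMA 2.** Let $(y,S)$ be a minimizer for $\Psi(P,b)$, and let $p\in\mathcal E_{1/2}(y,S)$.

(a) If $a\ne0$ and $P'=P\cap\{x:(a,x-p)\le0\}$, then $\Psi(P',b)\ge\Psi(P,b)+1/160$.

(b) If $p$ minimizes $(h,\cdot)$ on $\mathcal E_{1/2}(y,S)$, $s\ge0$, and $s\|h\|_S\le1/40$, then

$$\Psi(P,b+sh)-s(h,p)\ge\Psi(P,b)+\tfrac14s\|h\|_S.$$

(c) If $\|u\|\le R$ and $B(u,\rho)\subseteq P$, then $\Psi(P,b)\le\Gamma+(b,u)$.

**Proof.** (a) A pair feasible for $P$ with $\Delta\le1/160$ satisfies, by (3),

$$(a,y')+\|a\|_{S'}\ge(a,y)+\tfrac7{12}\|a\|_S>(a,p).$$

Such a pair is not feasible for $P'$.

(b) We have $(h,p)=(h,y)-\frac12\|h\|_S$. By (4), every feasible pair satisfies

$$F_{b+sh}(y',S')-s(h,p)-\Psi(P,b)\ge\Delta+s\|h\|_S\big(\tfrac14-40\Delta\big)\ge\tfrac14s\|h\|_S.$$

(c) The pair $(u,(\rho/\sigma)^2I)$ is feasible, and $\|u\|^2/(2\sigma^2)\le\Gamma/2$. If $d=\infty$, then $\sigma=\rho$ and the last term of $F_b$ vanishes. If $d<\infty$, put $x=R^2/(d\rho^2)$. The last term of $F_b$ is then at most

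$$\frac d2\ln\frac{\sigma^2}{\rho^2}=\frac d2\ln\frac{x}{\ln(1+x)}\le\frac d2\ln(1+x)=\frac\Gamma2.\qquad∎$$

## ALGORITHM DESCRIPTION

We first describe the substitute for the projection. It keeps a polyhedron $P\supseteq C$ and a vector $b$ from one call to the next. Initially, $P=H$ and $b=0$. The input of a call is a continuous affine monotone mapping $T$, and the output is denoted by $\Pi(T)$.

**Algorithm 1**

1. Set $t=0$ and $w=0$.
2. Find a minimizer $(y,S)$ for $\Psi(P,b)$. Find $p\in\mathcal E_{1/2}(y,S)$ such that $(Tp,x-p)\ge0$ for all $x\in\mathcal E_{1/2}(y,S)$. Query the oracle at $p$.
3. If the oracle returns $a$, replace $P$ by $P\cap\{x:(a,x-p)\le0\}$ and go to step 2.
4. If $p\in C$, compute
$$s=\min\Big\{1-t,\ \frac1{40\|Tp\|_S}\Big\}\qquad(1/0=\infty)$$
and update $b:=b+sTp$, $w:=w+sp$, and $t:=t+s$.
5. If $t=1$, return $w$. Otherwise, go to step 2.

The point $p$ in step 2 exists because the ellipsoid is bounded, closed, and convex. For $Tx=\alpha(x-x_0)$ with $\alpha>0$, it is the projection of $x_0$ onto the ellipsoid. Step 4 then pulls the ellipsoid toward $x_0$.

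**THEOREM 1.** Let the closed convex set $C\subseteq B(0,R)$ contain a ball of radius $\rho$. Then every call of Algorithm 1 terminates and returns a point of $C$. Suppose that $N$ calls with arbitrary, possibly adaptively chosen inputs $T_n$ return $y_n=\Pi(T_n)$ and make $Q$ queries in total. Then $Q\ge N$ and

$$\sum_{n=1}^N(T_ny_n,y_n-u)+\frac{Q-N}{160}\le\Gamma\tag{5}$$

for every $u\in B(0,R)$ such that $B(u,\rho)$ lies in the final polyhedron $P$. In particular, (5) holds whenever $B(u,\rho)\subseteq C$.

**Proof.** Let $\sum'$ denote summation over all executions of step 4 so far, so that $b=\sum'sTp$. The quantity

$$W=\Psi(P,b)-\sum{}'s(Tp,p)$$

is initially zero. By Lemma 2(a), step 3 increases $W$ by at least $1/160$. By Lemma 2(b), step 4 never decreases $W$, and it increases $W$ by at least $1/160$ unless it ends the call. On the other hand, Lemma 2(c) gives

$$W\le\Gamma+\sum{}'s(Tp,u-p).\tag{6}$$

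Take $u$ with $B(u,\rho)\subseteq C$. In step 4 we have $(Tp,u-p)\le(Tu,u-p)\le2R\|Tu\|$, and the weights $s$ of one call sum to at most one. Thus $W$ is bounded during a call, and the call terminates. Its output is a convex combination of points of $C$.

After $N$ calls, $W\ge(Q-N)/160$. The function $p\mapsto(T_np,p-u)$ is convex because $T_n$ is affine and monotone. Jensen's inequality applied to each call in (6) gives (5). ∎

For the exact projection $y_n=P_Cw_n$, each term $(y_n-w_n,y_n-u)$ is nonpositive. Inequality (5) controls the weighted sum of these terms. It also shows that many queries can be made only if the sum is very negative, and in the algorithms below that is impossible.

We return to the parameters (2) and put $\lambda=1/(4L)$. For problem (1), we use the following iteration.

**Algorithm 2**

1. Specify $N$ and weights $\alpha_n>0$. Compute $y_0=\Pi(0)$ and set $y_{-1}=y_0$.
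2. For $n=1,\dots,N$, compute
$$\begin{cases}w_n=y_{n-1}-\lambda(2Ay_{n-1}-Ay_{n-2}),\\ y_n=\Pi(T_n),\quad\text{where }T_nx=\alpha_n(x-w_n).\end{cases}$$
3. Return $y_N$ and $\bar y=\frac1N\sum_{n=1}^Ny_n$.

The algorithm uses $N$ values of $A$, all at points of $C$.

## MAIN RESULT

We begin with a version of the energy inequality of [5]. It does not depend on how $y_n$ is obtained from $w_n$.

**LEMMA 3.** Let $y_{-1}=y_0,y_1,\dots$ lie in a set on which $A$ is $L$-Lipschitz, and define $w_n$ as in Algorithm 2. For $u\in H$, put

$$e_n=y_n-u,\qquad\delta_n=y_n-y_{n-1},\qquad g_n=\lambda(Ay_n-Ay_{n-1}),$$

$$E_n=\tfrac12\|e_n\|^2-(g_n,e_n)+\tfrac18\|\delta_n\|^2.$$

Then $\frac14\|e_n\|^2\le E_n\le\frac34\|e_n\|^2+\frac3{16}\|\delta_n\|^2$, and

$$(y_n-w_n,e_n)\ge E_n-E_{n-1}+\tfrac14\|\delta_n\|^2+\lambda(Ay_n,e_n).\tag{7}$$

**Proof.** Since $\|g_n\|\le\frac14\|\delta_n\|$, we have $|(g_n,e_n)|\le\frac14\|e_n\|^2+\frac1{16}\|\delta_n\|^2$. This gives the bounds on $E_n$.

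Next, $y_n-w_n=\delta_n+\lambda Ay_n-g_n+g_{n-1}$. Take the scalar product with $e_n$ and use

$$2(\delta_n,e_n)=\|e_n\|^2-\|e_{n-1}\|^2+\|\delta_n\|^2,$$

$$(g_{n-1},e_n)\ge(g_{n-1},e_{n-1})-\tfrac18\|\delta_{n-1}\|^2-\tfrac18\|\delta_n\|^2.$$

This yields (7). ∎

For $x\in B(0,R)$, write $x^\circ=x+(\rho/r)(c-x)$. If a convex set contains $x$ and $B(c,r)$, then it contains $B(x^\circ,\rho)$. For the parameters (2), we also have $\|x^\circ-x\|\le\varepsilon/(2G)$.

**THEOREM 2.** Let the conditions of the problem statement hold.

(a) With $N=\lceil24K\rceil$ and $\alpha_n=\Gamma/R^2$, Algorithm 2 returns $\bar y\in C$ with $\operatorname{Gap}(\bar y)\le\varepsilon$. It uses $N$ values of $A$ and at most $N+1+1000\,\Gamma$ queries.

(b) A point of $C$ with gap at most $\varepsilon$ can be found deterministically with $O(\min\{K,\Gamma\})$ values and $O(\Gamma)$ queries. The implied constants are absolute.

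**Proof.** (a) Let $x\in C$ and $u=x^\circ$. Sum (7) and apply (5) to the $N+1$ calls. Since $E_0\le2R^2$ and $E_N\ge0$, we obtain

$$\lambda\sum_{n=1}^N(Ay_n,y_n-x^\circ)+\frac{R^2}{160\Gamma}(Q-N-1)\le3R^2.$$

By monotonicity and the bound on $A$, we have $(Ay_n,y_n-x^\circ)\ge(Ax,y_n-x)-\varepsilon/2$. With $\Lambda=\lambda N$, it follows that

$$\Lambda\Big[(Ax,\bar y-x)-\frac\varepsilon2\Big]+\frac{R^2}{160\Gamma}(Q-N-1)\le3R^2\quad\forall x\in C.\tag{8}$$

Here $6R^2/\varepsilon\le\Lambda\le25R^2/(4\varepsilon)$. Dropping the nonnegative second term in (8) gives $\operatorname{Gap}(\bar y)\le\varepsilon$. Taking $x=\bar y$ instead gives

$$Q-N-1\le160\Big(3+\frac{25}8\Big)\Gamma<1000\,\Gamma.$$

(b) If $K\le\Gamma$, use (a). Otherwise, use the classical cutting-plane scheme with an accuracy certificate [9], as follows.

Start from $P=H$, and query the center $p$ of a minimizing pair for $\Psi(P,0)$. If $p\notin C$, cut $P$ through $p$ with the oracle's normal. If $p\in C$, cut with the normal $Ap$; if $Ap=0$, return $p$. Stop as soon as $\Psi(P,0)>\Gamma$. By Lemma 2(a), this takes at most $160\Gamma+1$ steps.

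Let $p_j$ be the queried points that belong to $C$. Let $C'\supseteq C$ be the intersection of $B(0,R)$ with the half-spaces supplied by the oracle. For $x\in C'$, the ball $B(x^\circ,\rho)$ lies in $C'$. By Lemma 2(c), it does not lie in $P$. Hence some $j$ satisfies $(Ap_j,p_j-x^\circ)\le G\rho$, and so

$$(Ap_j,p_j-x)\le G\rho+\varepsilon/2\le\varepsilon.$$

By the minimax theorem, there are convex weights $\pi_j$ with $\sum_j\pi_j(Ap_j,p_j-x)\le\varepsilon$ for all $x\in C'$. They can be found without further queries. Monotonicity gives $\operatorname{Gap}(\sum_j\pi_jp_j)\le\varepsilon$. ∎

We now show that these counts cannot be improved in the indicated ranges.

**THEOREM 3.** Let $d\ge4$, $r\le R/8$, $G\ge2LR$, and $\varepsilon\le LR^2/32$. Consider a deterministic algorithm that returns a point of $C$ with gap at most $\varepsilon$ for every problem and every oracle satisfying our conditions. In the worst case, it needs

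(a) $\Omega(\Gamma)$ queries, even if $A$ is a known constant mapping;

(b) $\Omega(\min\{K,d\})$ values of $A$, even if $C$ is a known ball.

The implied constants are absolute. In particular, when $K\le d$, Theorem 2 is optimal in both resources simultaneously.

**Proof.** (a) On $\mathbb R^k$, put $f_0(x)=\max\{0,\|x\|_\infty-1\}$. Choosing a new sign vector $\xi\in\{\pm1\}^k$ at each level, define

$$f_m(x)=\max\Big\{\|x\|_\infty-1,\ \max_i\xi_ix_i,\ -\frac18+\frac1{64}f_{m-1}(4x+2\xi)\Big\}.$$

By induction, $f_m$ is convex and 1-Lipschitz for $\|\cdot\|_\infty$, and $f_m(x)\le\|x\|_\infty$. For $m\ge1$, its minimum is

$$f_m^*=-\frac18+\frac1{64}f_{m-1}^*\in\Big(-\frac14,-\frac18\Big].$$

Indeed, if $y\in[-1,1]^k$ minimizes $f_{m-1}$, then the first two entries are at most $-1/4$ at the point $y/4-\xi/2\in[-1,1]^k$. Note that $f_m^*$ does not depend on the signs.

An adversary supplies values and subgradients of $f_m$ as follows. At each of the first $k$ points $x$, it selects an unassigned coordinate $i$ of largest modulus and fixes $\xi_i$ so that $\xi_ix_i=|x_i|$. The third entry is at most

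$$\tfrac1{16}\big(\|x\|_\infty-\tfrac32\big)\le\max\{0,\|x\|_\infty-1\}.$$

Thus $f_m(x)\ge0$, and the value and a subgradient are determined by the signs already fixed. Every later point $x$ is passed, as $4x+2\xi$, to the adversary for $f_{m-1}$. By induction, the first $mk$ points all satisfy

$$f_m(x)-f_m^*\ge8\cdot64^{-m}.\tag{9}$$

Let $k\le d-1$ and $h=R/(4\sqrt k)$. Write points of $H$ as $(x,t,x')$ with $x\in\mathbb R^k$ and $t\in\mathbb R$. Set

$$A\equiv(0,G,0),\qquad C=\Big\{(x,t,x')\in B(0,R):\ t\ge\frac{Rh}{8r}\big(f_m(x/h)-f_m^*\big)\Big\}.$$

The function $f_m(\cdot/h)$ has a minimizer $x^*$ with $\|x^*\|\le R/4$. The set $C$ contains $(x^*,0,0)$ and the ball of radius $r$ centered at $(x^*,R/2,0)$. The gap of a point of $C$ equals $Gt$. One value and one subgradient of $f_m$ suffice to answer a query.

Suppose that fewer than $mk$ queries are made, and treat the output as one more point. By (9), its gap is at least

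$$\varepsilon\,\frac{R}{16\rho\sqrt k}\,64^{-m}.\tag{10}$$

Put $Y=R/(2048\rho)$. Our assumptions imply $Y\ge1$. If $Y^2\le d-1$, take $k=\lfloor Y^2\rfloor$ and $m=1$. Otherwise, take $k=d-1$ and $m=1+\lfloor\log_{64}(Y/\sqrt k)\rfloor$. In both cases, (10) is at least $2\varepsilon$, and $mk=\Omega(\Gamma)$.

(b) Let $C=B(0,R)$ and $m=\lfloor\min\{d/4,K/16\}\rfloor\ge1$. For orthonormal vectors $v_1,\dots,v_{2m}$, put $v_0=v_{2m+1}=0$ and

$$Jv_i=\frac L2(v_{i+1}-v_{i-1}),\qquad z=\frac R{2\sqrt m}\sum_{i\text{ even}}v_i,\qquad Ax=J(x-z).$$

Let $J$ vanish on the orthogonal complement of these vectors. Then $J$ is skew, $\|J\|\le L$, and $\|Ax\|\le G$ on $C$. Also, $Ax=Jx+\frac{LR}{4\sqrt m}v_1$.

Since $d\ge4m$, an adversary can choose $v_j$ orthogonal to the preceding $v_i$ and to the first $j$ evaluation points. The $j$th answer then depends only on $v_1,\dots,v_j$. If fewer than $2m$ values are requested, the output $x$ can be made orthogonal to $v_{2m}$.

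For $v=\sum_{i\text{ odd}}v_i$, we have $Jv=\frac L2v_{2m}$. Hence $(Ax,v)=LR/(4\sqrt m)$, and $\|Ax\|\ge LR/(4m)$. By skewness,

$$\operatorname{Gap}(x)=(Ax,z)+R\|Ax\|\ge\frac R2\|Ax\|\ge\frac{LR^2}{8m}>\varepsilon.\qquad∎$$

## FASTER RATES AND ANOTHER ORACLE

Theorem 1 allows arbitrary weights and arbitrary points $w_n$. As a result, faster outer methods keep their rates, and the number of additional queries keeps the same form.

**THEOREM 4.** Let $C$ and $A$ satisfy the three conditions of the problem statement.

(a) Let $A$ be $\mu$-strongly monotone, let $z$ solve (1), and let $0<\varepsilon\le R$. Put $\eta=\min\{\varepsilon/16,\mu\varepsilon^2/(256G)\}$. A point $y\in C$ with $\|y-z\|\le\varepsilon$ can be found with

$$N\le1+\frac{9L}\mu\ln\frac{24R^2}{\varepsilon^2}$$

values and at most $N+1+550\,\Gamma_d\big(2R^2/(r\eta)\big)$ queries.

(b) Let $A=\nabla f$ for a convex function $f$, and let $0<\varepsilon\le\min\{LR^2,GR\}$. A point $y\in C$ with $f(y)\le\min_Cf+\varepsilon$ can be found with $N=\lceil\sqrt{24K}\rceil$ gradients and at most $N+1+1300\,\Gamma$ queries.

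**Proof.** (a) In this part, use $\rho=r\eta/(2R)$ and the corresponding $\Gamma$. Run Algorithm 2 with $\alpha_n=q^{n-1}\Gamma/R^2$, where $q=1+\lambda\mu/2\le9/8$. Let $N$ be the least integer with $q^N\ge24R^2/\varepsilon^2$. It satisfies the stated bound, and $q^N\le27R^2/\varepsilon^2$.

For $u=z^\circ$, we have $\|u-z\|\le\eta$, and therefore

$$(Ay_n,e_n)\ge\mu\|y_n-z\|^2-G\eta\ge\frac\mu2\|e_n\|^2-\frac{\mu\varepsilon^2}{128}.$$

Lemma 3 now gives

$$(y_n-w_n,e_n)\ge qE_n-E_{n-1}-(q-1)\varepsilon^2/64.$$

Multiply by $q^{n-1}$, sum, and apply (5):

$$q^N\Big(E_N-\frac{\varepsilon^2}{64}\Big)+\frac{R^2}{160\Gamma}(Q-N-1)\le3R^2.$$

Hence $E_N\le9\varepsilon^2/64$, so $\|y_N-z\|\le3\varepsilon/4+\eta\le\varepsilon$. Since $E_N\ge0$, we also obtain $Q-N-1\le160(3+27/64)\Gamma<550\,\Gamma$.

(b) Put $\lambda_n=n/(2L)$ and $\Lambda_n=n(n+1)/(4L)$. Starting from $\bar y_0=y_0=\Pi(0)$, use the scheme of [18] with $\Pi$ in place of the projection:

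$$\begin{cases}x_n=(\Lambda_{n-1}\bar y_{n-1}+\lambda_ny_{n-1})/\Lambda_n,\\ w_n=y_{n-1}-\lambda_n\nabla f(x_n),\\ y_n=\Pi\big(\Gamma R^{-2}(\,\cdot-w_n)\big),\\ \bar y_n=(\Lambda_{n-1}\bar y_{n-1}+\lambda_ny_n)/\Lambda_n.\end{cases}$$

Since $L\lambda_n^2\le\Lambda_n$, smoothness and convexity give

$$\Lambda_nf(\bar y_n)\le\Lambda_{n-1}f(\bar y_{n-1})+\lambda_nf(u)+\lambda_n(\nabla f(x_n),y_n-u)+\tfrac12\|y_n-y_{n-1}\|^2.$$

The sum of the last two terms equals

$$(y_n-w_n,y_n-u)+\tfrac12\|y_{n-1}-u\|^2-\tfrac12\|y_n-u\|^2.$$

Consequently,

$$\Lambda_N\big(f(\bar y_N)-f(u)\big)\le\tfrac12\|y_0-u\|^2+\sum_{n=1}^N(y_n-w_n,y_n-u).\tag{11}$$

Take $u=x^\circ$, use $f(x^\circ)\le f(x)+\varepsilon/2$, and apply (5). We obtain (8) with $\Lambda=\Lambda_N$ and with $f(\bar y_N)-f(x)$ in place of $(Ax,\bar y-x)$. Here $6R^2/\varepsilon\le\Lambda_N\le10.2R^2/\varepsilon$. Both assertions follow as in Theorem 2(a). ∎

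Finally, suppose that $C$ is given by a *linear minimization oracle*, which returns a minimizer over $C$ of a given linear function. The known dimension-free bounds on the number of such calls are $O(\varepsilon^{-1})$ for smooth minimization [20] and $O(\varepsilon^{-2})$ for affine variational inequalities [21]. The next result keeps the numbers of values of $A$ obtained above, while the number of additional calls is at most of order $d$ times a logarithm.

**THEOREM 5.** Let $C\subseteq B(0,R)$ be nonempty, closed, and convex, and let it be given by a linear minimization oracle. Let $A$ be monotone and $L$-Lipschitz on all of $H$, with $\|Ax\|\le G$ on $C$. Let $0<\varepsilon\le\min\{LR^2,GR\}$, and put $\Gamma'=\Gamma_{d+1}(32GR/\varepsilon)$.

Then a point of $C$ with gap at most $\varepsilon$ can be found with $N=\lceil24K\rceil$ values of $A$ and at most $N+1100\,\Gamma'$ oracle calls. If $A=\nabla f$, an $\varepsilon$-minimizer of $f$ on $C$ can be found within the same bounds with $N=\lceil\sqrt{24K}\rceil$. The mapping may be evaluated outside $C$.

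**Proof.** Put $\eta=\varepsilon/(8GR)$ and

$$Z(C)=\{(v,t)\in H\times\mathbb R:\ \|v\|\le1,\ t\le3,\ (v,x)\le Rt\ \ \forall x\in C\}.$$

This set lies in $B(0,4)$ and contains the ball of radius $\eta$ centered at $(0,2\eta)$. To answer a separation query at $(v,t)$, test the first two constraints, and then maximize $(v,\cdot)$ over $C$. If the maximizer $x$ violates the third constraint, return the normal $(x,-R)$.

Run Algorithm 1 on $Z(C)$ with radii $4$ and $\eta$, so that its parameter $\Gamma$ equals $\Gamma'$. Let $\hat C\subseteq C$ be the convex hull of all points returned by the oracle. The final polyhedron contains $Z(\hat C)$.

Use Algorithm 2, with $\lambda_n=\lambda$, or the scheme of Theorem 4(b). Start from $y_0=0$, and compute $y_n$ from $w_n$ by

$$\gamma_n=2G\lambda_n,\qquad T_n(v,t)=\frac{\Gamma'\gamma_n}{R^2}\,(\gamma_nv-w_n,\ R),$$

$$(v_n,t_n)=\Pi(T_n),\qquad y_n=w_n-\gamma_nv_n.$$

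Let $\Lambda=\sum\lambda_n$ and $\bar y=\Lambda^{-1}\sum\lambda_ny_n$. The output is $\hat y=P_{\hat C}\bar y\in C$.

Let $e$ be the unit vector in the direction $\bar y-\hat y$, or zero if these points coincide. Put $v=(1-\eta)e$ and $t=(v,\hat y)/R+2\eta$. Since $\hat y$ maximizes $(v,\cdot)$ on $\hat C$, the ball of radius $\eta$ centered at $(v,t)$ lies in $Z(\hat C)$.

For $u\in C$, we have $Rt_n\ge(v_n,u)$. Hence the $n$th term of (5), evaluated at the point $(v,t)$, is at least

$$\frac{\Gamma'}{R^2}\Big[(y_n-w_n,y_n-u)+\gamma_n\big((y_n,v)-Rt\big)\Big].$$

Also, $(\bar y,v)-Rt=(1-\eta)\|\bar y-\hat y\|-2\eta R$. Therefore

$$\sum_{n=1}^N(y_n-w_n,y_n-u)+\Lambda\Big(G\|\bar y-\hat y\|-\frac\varepsilon2\Big)+\frac{R^2}{160\Gamma'}(Q-N)\le R^2.$$

By (7) and monotonicity, the sum is at least $\Lambda(Au,\bar y-u)-R^2/2$. In the potential case, (11) bounds it below by $\Lambda(f(\bar y)-f(u))-R^2/2$. Replacing $\bar y$ by $\hat y$ increases $(Au,\bar y-u)$, or $f(\bar y)$, by at most $G\|\bar y-\hat y\|$. Thus, for all $u\in C$,

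$$\Lambda\Big[D(u)-\frac\varepsilon2\Big]+\frac{R^2}{160\Gamma'}(Q-N)\le\frac32R^2,$$

where $D(u)=(Au,\hat y-u)$ or $D(u)=f(\hat y)-f(u)$, respectively.

In both cases, $6R^2/\varepsilon\le\Lambda\le10.2R^2/\varepsilon$. It follows that $D(u)\le\varepsilon$. Taking $u=\hat y$ gives $Q-N\le1100\,\Gamma'$. ∎

**Comment 1.** A nonsmooth convex term is handled at the same price. Let $g$ be convex and $M$-Lipschitz on $H$, with $g(0)=0$, and let its values and subgradients be available. Apply Theorem 2 to the mapping $(x,t)\mapsto(Ax,M)$ on the set

$$\{(x,t):x\in C,\ g(x)\le Mt,\ t\le3R\}.$$

This set lies in $B(0,4R)$ and contains a ball of radius $r$. We obtain $y\in C$ with $(Ax,y-x)+g(y)-g(x)\le\varepsilon$ for all $x\in C$. The cost is $O(K)$ values of $A$ and $O\big(\Gamma_{d+1}((G+M)R^2/(r\varepsilon))\big)$ queries and subgradients.

**Comment 2.** The results concern numbers of oracle calls. Each query requires a log-determinant convex program, whose dimension is at most the number of previous queries plus one. It also requires the minimization of a convex quadratic function over an ellipsoid. This is much more arithmetic than a gradient projection step, and we have not analyzed rounding errors. The lower bounds cover deterministic algorithms only. For $K>d$, they determine the optimal number of values of $A$ only up to the logarithmic factor $\Gamma/d$.

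The algorithm of [4] showed that one of the two extragradient projections can be replaced by a half-space. For a bounded set with nonempty interior, we have shown that the other can be replaced as well, while retaining the $O(LR^2/\varepsilon)$ iteration bound. The total number of separating half-spaces is $O(\Gamma)$, which under the restrictions of Theorem 3 is already necessary for a single linear minimization.
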